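# Smoothing the Model Can Destabilize Its Explanation: Sharp Rates and an Optimal Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a model over input noise never increases its Lipschitz constant, and has been proposed as a way to make any explanation method more robust. We show that it can have the opposite effect, and we determine by how much. The *price* of a noise kernel is the largest factor by which it can increase the Lipschitz constant of an explanation. With $d$ features, the price of Gaussian noise is at most $1$ for Gradient and SmoothGrad, $\Theta(\log d)$ for Gradient×Input, $\Theta(\sqrt d)$ for Integrated Gradient and SHAP, and $3^{d+O(\log d)}$ for uniformly weighted LIME. We then optimize over all kernels with regular marginals, allowing arbitrary dependence between coordinates. The rates for Gradient×Input, SHAP and LIME cannot be improved. For Integrated Gradient, independent noise always costs $\Omega(\sqrt d)$, but drawing one random noise level for all coordinates lowers the price to $\Theta(\log d)$, which is optimal.

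## 1. Introduction

Feature attributions can change sharply under small changes of the input (Ghorbani et al., 2019), and their robustness is commonly measured by a Lipschitz constant (Alvarez-Melis & Jaakkola, 2018). Tan & Tian (2023) bound this constant for six explanation methods in terms of the regularity of the model $f$. They then propose a remedy that needs no retraining: apply any of these methods to the smoothed model $f_\mu(x)=\mathbb E_{\epsilon\sim\mu}f(x+\epsilon)$. They conclude that the new explanation is more robust, though possibly less faithful.

That argument lowers an *upper bound*. It does not compare the two explanations, and the original one may have been far more robust than its bound. We therefore ask: *(1) How much robustness can an explanation lose when the model is smoothed? (2) Can this happen while the model itself becomes much more robust? (3) Can a better kernel prevent it?*

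Table 1 answers questions (1) and (3). Four of the six methods can be destabilized, at three different rates. For Integrated Gradient, a small change to the Gaussian kernel replaces $\sqrt d$ by $\log d$.

| Method | Gaussian kernel | Best regular kernel |
|---|---|---|
| Gradient, SmoothGrad | $\le 1$ | $\le 1$ |
| Gradient×Input | $\Theta(\log d)$ | $\Theta(\log d)$ |
| Integrated Gradient | $\Theta(\sqrt d)$ | $\Theta(\log d)$ |
| SHAP | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| LIME (uniform weights) | $3^{d+O(\log d)}$ | $3^{d+O(\log d)}$ |

*Table 1.* **The price of smoothing.** Each entry is the worst-case ratio of the explanation's Lipschitz constant after smoothing to its value before. The noise level does not affect the entries.

The answer to question (2) is yes. For example, smoothing can make a model $d^{1/4}$ times more robust while making its SHAP explanation $\Omega(d^{1/4})$ times less robust.

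The closest result to ours is due to Yeh et al. (2019), who show that averaging an *explanation* over noise does not increase its worst-case sensitivity. We study the same two operations in the opposite order. We know of no earlier bounds on the resulting ratio for methods that use a baseline.

Our contributions are the following.

- We determine the price of Gaussian smoothing (Theorem 4.1).
- We show that the loss persists when the model provably gains robustness. For SHAP we find, up to a constant factor, the noise level that guarantees an improvement (Proposition 4.2).
- We prove lower bounds for all regular kernels, and give one kernel that attains all of these rates (Theorems 5.1 and 5.2).

## 2. Related Work

**Lipschitz Bounds for Explanations.** Bounds in terms of the model's regularity are known for SmoothGrad (Agarwal et al., 2021), Integrated Gradient (Lundstrom et al., 2022), and removal-based methods (Khan et al., 2022; Lin et al., 2023). Our hypothesis concerns the original *explanation*. We must first recover information about the model from it, and then carry that information through the smoothing.

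**Smoothing for Robust Attribution.** SmoothGrad (Smilkov et al., 2017) and UniGrad (Wang et al., 2020) average gradients over Gaussian and uniform noise. For gradients, smoothing the model and smoothing the explanation coincide, so our question does not arise. Xue et al. (2023) use multiplicative noise to certify stability under changes of a feature mask.

**Dependence on the Baseline.** Kindermans et al. (2019) show that attributions with a fixed reference point need not be invariant under a shift of the data. This lack of invariance is the source of the effect we measure. Our constructions also use the potential of Hart & Mas-Colell (1989), which lets us choose an explanation first and derive the model from it.

## 3. Preliminary

### 3.1. Notation

Let $d\ge3$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $\operatorname{Lip}$ for the Lipschitz constant on $\mathbb R^d$. A *model* is a smooth function $f:\mathbb R^d\to\mathbb R$ whose derivatives of every positive order are bounded. A *kernel* is a probability measure $\mu$ on $\mathbb R^d$ with finite first moment. Throughout, $\epsilon\sim\mu$ and $Z\sim\mathcal N(0,I)$, and
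$$f_\mu(x)=\mathbb E f(x+\epsilon),\qquad P_\sigma f(x)=\mathbb E f(x+\sigma Z).$$
Under $\mathbb E_t$, the mask $z\in\{0,1\}^d$ has independent Bernoulli$(t)$ coordinates.

### 3.2. Post-hoc Explanation

We use the six methods of Tan & Tian (2023), with baseline $0$.

**Gradient and SmoothGrad:** $\mathrm{Grad}[f]=\nabla f$, and $\mathrm{SG}[f]=\nabla P_{\sigma_0}f$ for a fixed $\sigma_0>0$.

**Gradient×Input:** $\mathrm{GI}[f](x)=x\odot\nabla f(x)$.

**Integrated Gradient** (Sundararajan et al., 2017): $\mathrm{IG}[f](x)=x\odot\int_0^1\nabla f(tx)\,dt$.

**SHAP** (Lundberg & Lee, 2017): the Shapley value of the game $v(z)=f(x\odot z)$. By the formula of Owen (1972),
$$\mathrm{SHAP}_i[f](x)=\int_0^1\big(\mathbb E_t[v\mid z_i=1]-\mathbb E_t[v\mid z_i=0]\big)\,dt. \tag{1}$$

**LIME** (Ribeiro et al., 2016): the minimizer over $w$ of $\mathbb E_{1/2}(f(x\odot z)-w^\top z)^2+\lambda\|w\|^2$, where $\lambda\ge0$. This is the uniformly weighted version in Lemma C.9 of Tan & Tian (2023). Remark A.4 gives an exponential lower bound for their exponential weights as well.

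### 3.3. Definitions

For a method $\phi$, let $\mathcal L_\phi(f)=\operatorname{Lip}(\phi[f])$. On $\mathbb R^d$, this equals the best local $(\delta,L)$-Lipschitz constant for every $\delta>0$. We work on the whole space because Gaussian smoothing evaluates $f$ everywhere.

**Definition 3.1 (Price of Smoothing).** The price $A_\phi(\mu)$ is the least $A$ such that
$$\mathcal L_\phi(f_\mu)\le A\,\mathcal L_\phi(f)$$
for every model $f$ with $\mathcal L_\phi(f)<\infty$.

**Definition 3.2 (Regular Kernel).** Fix $B\ge1$. A kernel is *$B$-regular* if, for some $s>0$, each coordinate $\epsilon_i$ satisfies $\mathbb E|\epsilon_i|\le s$ and has a density bounded by $B/s$.

No independence or symmetry is required. Some condition is needed to exclude kernels that do not smooth, such as the point mass at $0$. The Gaussian and UniGrad kernels are $1$-regular.

The condition also covers the kernels of Theorem 4.3 in Tan & Tian (2023), for which a small shift $h$ changes $\mu$ by at most $\gamma\|h\|$ in total variation. Their marginal distribution functions are $\gamma$-Lipschitz, so one can take $B=\max(1,\gamma\max_i\mathbb E|\epsilon_i|)$.

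The letters $c,C$ denote positive constants that depend only on $B$ and may change between occurrences.

## 4. The Price of Gaussian Smoothing

This section answers questions (1) and (2). All proofs are in Appendix A.

### 4.1. Sharp Rates

**Theorem 4.1.** *Let $\mu=\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Then $A_{\mathrm{Grad}}(\mu)\le1$, $A_{\mathrm{SG}}(\mu)\le1$, and, with absolute constants,*
$$
\begin{aligned}
c\log d&\le A_{\mathrm{GI}}(\mu)\le C\log d,\\
c\sqrt d&\le A_{\mathrm{IG}}(\mu)\le 1+2\sqrt{2d},\\
c\sqrt d&\le A_{\mathrm{SHAP}}(\mu)\le 2\sqrt d,\\
c\,d^{-3}3^d&\le A_{\mathrm{LIME}}(\mu)\le d^{3/2}3^d .
\end{aligned}
$$
*The upper bounds for Grad, SG, SHAP and LIME hold for every kernel.*

The ratios are not large merely because their denominators are tiny. For large $d$, our examples for GI, IG and SHAP are bounded models with $\mathcal L_\phi(f)\le C$, whose smoothed explanations have Lipschitz constants of the stated orders.

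**Connection with earlier bounds for SHAP.** The proof uses the inequality $\mathcal L_{\mathrm{SHAP}}(f)\le2\operatorname{Lip}(f)$. This removes the factor $\sqrt d$ from the bounds of Khan et al. (2022), Lin et al. (2023) and Tan & Tian (2023) for a fixed baseline.

### 4.2. A More Robust Model with a Less Robust Explanation

Let $R=\sup|f|$ and $L=\operatorname{Lip}(f)>0$. Gaussian integration by parts gives $\operatorname{Lip}(P_\sigma f)\le R/\sigma$. Thus $\sigma\ge\Lambda R/L$ certifies that smoothing makes the model at least $\Lambda$ times more robust. This is the regime considered in Proposition 4.2 of Tan & Tian (2023).

Write $a_\phi(d)=\log d,\ \sqrt d,\ \sqrt d,\ 3^d/d^3$ for GI, IG, SHAP and LIME, respectively.

**Proposition 4.2.** *Let $\phi$ be one of these four methods, and let $d$ exceed an absolute constant. For every $\sigma>0$ and $\Lambda\ge1$, there is a bounded model with $\sigma\ge\Lambda R/L$ and $0<\mathcal L_\phi(f)<\infty$ such that*
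$$\mathcal L_\phi(P_\sigma f)\ge \frac{c\,a_\phi(d)}{\Lambda}\,\mathcal L_\phi(f).$$
*Conversely, every bounded model with $\sigma>2\sqrt d\,R/L$ satisfies $\mathcal L_{\mathrm{SHAP}}(P_\sigma f)<\mathcal L_{\mathrm{SHAP}}(f)$.*

The noise level that guarantees a more robust SHAP explanation is therefore $\Theta(\sqrt d\,R/L)$. This is $\sqrt d$ times the level that suffices for the model.

## 5. Can Another Kernel Lower the Price?

We first explain where the price comes from, and then answer question (3).

### 5.1. Why There Is a Price

Explaining $f(\cdot+\epsilon)$ at $x$ with baseline $0$ is the same as explaining $f$ at $x+\epsilon$ with baseline $\epsilon$. Smoothing the model thus moves the baseline, whereas $\mathcal L_\phi(f)$ describes only the baseline $0$.

Multiplicative noise confirms this diagnosis. If $\tilde f(x)=\mathbb E f(x\odot\xi)$ for a random $\xi\in[0,1]^d$, then
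$$\phi[\tilde f](x)=\mathbb E\,\phi[f](x\odot\xi)$$
for GI, IG, SHAP and LIME. Hence $\mathcal L_\phi(\tilde f)\le\mathcal L_\phi(f)$. However, $\nabla\tilde f(0)=\mathbb E\xi\odot\nabla f(0)$, so nonzero noise of this kind gives no Lipschitz bound in terms of $R$.

### 5.2. An Illustrative Example

The effect is visible for a single ReLU, $f(x)=\max(x,0)$. Its GI explanation is again the ReLU, which is $1$-Lipschitz. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then $\mathrm{GI}[P_\sigma f](x)=x\,\Phi(x/\sigma)$, a rescaled GELU. Its slope at $x=\sqrt2\,\sigma$ is
$$\Phi(\sqrt2)+\sqrt2\,\varphi(\sqrt2)\approx1.129 .$$
Every positive noise level makes this explanation less robust.

### 5.3. Theoretical Analysis

**Theorem 5.1.** *Every $B$-regular kernel $\mu$ satisfies*
$$A_{\mathrm{GI}}(\mu)\ge c\log d,\qquad A_{\mathrm{IG}}(\mu)\ge c\log d,$$
$$A_{\mathrm{SHAP}}(\mu)\ge c\sqrt d,\qquad A_{\mathrm{LIME}}(\mu)\ge c\,d^{-3}3^d .$$

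The logarithm counts scales of distance from the baseline. Our model has one component for each scale. At any input, the components act on disjoint sets of features, so their Hessian norms do not add. Noise lets a feature visit every scale, and the averaged Hessians do add.

The SHAP example compares the noise on present features with the noise on absent ones. The random mask centers this statistic for each fixed noise vector, so dependence within the kernel does not help.

For IG, Theorem 5.1 leaves a gap below the Gaussian price. Define the *random-bandwidth kernel* $\rho_\sigma$ as the law of
$$\sigma e^{U}Z,\qquad U\sim\mathrm{Unif}[0,1]\ \text{ independent of }Z .$$
It is $1$-regular, with $s=2\sigma$. Since it mixes Gaussians of width at least $\sigma$, it keeps the certificate $\operatorname{Lip}(f_{\rho_\sigma})\le R/\sigma$.

**Theorem 5.2.**

1. *Every $B$-regular kernel with independent coordinates has $A_{\mathrm{IG}}(\mu)\ge c\sqrt d$.*
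2. *The random-bandwidth kernel has $A_{\mathrm{IG}}(\rho_\sigma)\le C\log d$ and $A_{\mathrm{GI}}(\rho_\sigma)\le C\log d$.*

Together with the general upper bounds of Theorem 4.1, this shows that $\rho_\sigma$ attains every rate in the last column of Table 1.

The improvement comes from the way IG integrates along rays. Exchanging this integral with Gaussian smoothing leaves a term involving $\sigma\,\partial_\sigma P_\sigma$. That term can have size $\sqrt d$, because $d$ independent coordinates reveal the noise level to relative precision $d^{-1/2}$. Averaging over $\log\sigma$ turns the derivative into a difference of two smoothing operators.

## 6. Conclusion

A more robust model need not have a more robust explanation, even when it is obtained by smoothing. We determined the worst-case loss for four methods with a baseline, and found one kernel that has the optimal rate for all of them.

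The results concern exact explanations and worst-case models. We have not optimized the constants, and those in the logarithmic lower bound are small. It remains open how large the loss is for trained networks, and what the rates are when the baseline is drawn from the data.

## A. Proofs

### A.1. Basic Identities

For GI, IG, SHAP and LIME, the model $g(x)=f(sx)$ satisfies $\phi[g](x)=\phi[f](sx)$. Their prices are therefore unchanged when the kernel is dilated. We take $\sigma=1$ for Gaussian and random-bandwidth kernels, and $s=1$ for regular kernels.

For smooth scalar or vector functions, define
$$\mathcal Eg(x)=\sum_i x_i\partial_i g(x),\qquad \mathcal Hg(x)=\int_0^1\frac{g(tx)-g(0)}{t}\,dt .$$
Directly from these definitions,
$$\mathcal{HE}g=\mathcal{EH}g=g-g(0),\qquad \operatorname{Lip}(\mathcal Hg)\le\operatorname{Lip}(g),$$
$$\mathrm{IG}[f]=\mathcal H\,\mathrm{GI}[f]=\mathrm{GI}[\mathcal Hf].$$
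The operator $\mathcal H$ maps models to models. It also follows that
$$\mathcal L_{\mathrm{IG}}(f)\le\mathcal L_{\mathrm{GI}}(f),\qquad \mathrm{GI}[f]=\mathcal E\,\mathrm{IG}[f],\qquad \mathrm{IG}[\mathcal EF]=\mathrm{GI}[F]. \tag{2}$$

The coordinates of IG and of SHAP sum to $f(x)-f(0)$. With (2), this gives
$$\operatorname{Lip}(f)\le\sqrt d\,\mathcal L_\phi(f)\qquad\text{for }\phi\in\{\mathrm{GI},\mathrm{IG},\mathrm{SHAP}\}. \tag{3}$$

The Jacobian of $\mathrm{GI}[f]$ is
$$J_f(y)=\operatorname{diag}(\nabla f(y))+\operatorname{diag}(y)\nabla^2f(y), \tag{4}$$
and the Jacobian of $\mathrm{IG}[f]$ at $x$ is $\int_0^1J_f(tx)\,dt$.

Let $N_ig(x)=g(x-x_ie_i)$ and $D_i=I-N_i$. The potential identity of Hart & Mas-Colell (1989) reads
$$f=\sum_jD_jF\quad\Longrightarrow\quad \mathrm{SHAP}_i[f]=D_iF. \tag{5}$$
To check it, fix $x$ and expand $F(x\odot z)=\sum_S c_S\prod_{j\in S}z_j$. The expansion of $f(x\odot z)$ has coefficients $|S|c_S$. The Shapley value splits each coefficient equally among the members of $S$, so both sides of the conclusion equal $\sum_{S\ni i}c_S$.

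### A.2. Upper Bounds in Theorem 4.1

For Grad and SG we have $\phi[f_\mu](x)=\mathbb E\,\phi[f](x+\epsilon)$, so the price is at most $1$.

#### A.2.1. Gradient×Input

Let $K=\mathcal L_{\mathrm{GI}}(f)$. The function $y_i\partial_if(y)$ is $K$-Lipschitz and vanishes on $\{y_i=0\}$. Hence $|\partial_if|\le K$ off this hyperplane, and everywhere by continuity. Write $M=\nabla^2f(y)$. By (4) and symmetry, $\|M\operatorname{diag}(y)\|\le2K$. Consequently,
$$\|Mv\|\le 2^{k+1}K\|v\|\quad\text{if $v$ is supported on }\{i:|y_i|\ge2^{-k}\}. \tag{6}$$

Fix $x$ and set $y=x+Z$. Then
$$J_{P_1f}(x)=\mathbb EJ_f(y)-\mathbb E[\operatorname{diag}(Z)M].$$
The first term has norm at most $K$. For unit vectors $u,h$, put $w=u\odot Z$. It remains to show that $|\mathbb E\,w^\top Mh|\le CK\log d$.

Let $\chi_{-1}=1$ and $\chi_k(t)=\min\{1,(2-2^k|t|)_+\}$ for $k\ge0$. Set
$$\Pi_k=\operatorname{diag}(\chi_k(y_i)),\qquad Q_k=w^\top\Pi_kM\Pi_kh .$$
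Then $Q_{-1}=w^\top Mh$, and
$$Q_{k-1}-Q_k=w^\top(\Pi_{k-1}-\Pi_k)M\Pi_{k-1}h+w^\top\Pi_kM(\Pi_{k-1}-\Pi_k)h .$$
We have $0\le\Pi_k\le\Pi_{k-1}$, and their difference is supported where $|y_i|\ge2^{-k}$. So (6) gives
$$|Q_{k-1}-Q_k|\le 2^{k+2}K\,\|\Pi_{k-1}w\|\,\|\Pi_{k-1}h\| .$$
For $k\ge1$, the support of $\chi_{k-1}$ has length $2^{3-k}$. Since $\varphi(t)$ and $t^2\varphi(t)$ are bounded,
$$\mathbb E\|\Pi_{k-1}w\|^2\le C2^{-k},\qquad \mathbb E\|\Pi_{k-1}h\|^2\le C2^{-k}.$$
These bounds also hold for $k=0$. By Cauchy–Schwarz, $\mathbb E|Q_{k-1}-Q_k|\le CK$ for every $k\ge0$.

Stop at $m=\lceil\log_2d\rceil$. We have $\mathbb EQ_m=u^\top Th$, where
$$T_{ij}=\mathbb E\big[Z_i\,\chi_m(y_i)\chi_m(y_j)\,\partial_j\partial_if(y)\big].$$
Integrate by parts in $y_j$ and use $|\partial_if|\le K$. The functions $\chi_m(t)\varphi(t-x_j)$ and $\chi_m(t)^2(t-x_i)\varphi(t-x_i)$ have total variation at most $C$. Therefore
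$$|T_{ii}|\le CK,\qquad |T_{ij}|\le CK\,\mathbb E|Z_i\chi_m(y_i)|\le CK2^{-m}\quad(i\ne j).$$
Thus $\|T\|\le CK(1+d2^{-m})\le CK$. Adding the $m+1$ differences proves the bound. ∎

#### A.2.2. Integrated Gradient

Let $\psi=\mathrm{IG}[f]$ be $K$-Lipschitz, and let $W_i=Z_i^2-1$. The $W_i$ are orthogonal with $\mathbb EW_i^2=2$. For smooth Lipschitz $g$, Gaussian integration by parts gives $\mathbb E[Z_i\partial_ig(x+Z)]=\mathbb E[W_ig(x+Z)]$. Apply this to $f$, and then to $\psi$ using $\mathrm{GI}[f]=\mathcal E\psi$:
$$
\begin{aligned}
\mathrm{GI}[P_1f](x)&=P_1\mathrm{GI}[f](x)-\mathbb E[Wf(x+Z)]\\
&=\mathcal EP_1\psi(x)+\mathbb E\Big[\Big(\sum_jW_j\Big)\psi(x+Z)\Big]-\mathbb E[Wf(x+Z)].
\end{aligned}
$$
The middle term is $\sqrt{2d}\,K$-Lipschitz, since $\mathbb E|\sum_jW_j|\le\sqrt{2d}$. So is the last term, by (3) and the bound $\mathbb E|\langle u,W\rangle|\le\sqrt2$ for unit $u$.

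Now apply $\mathcal H$. The left side becomes $\mathrm{IG}[P_1f]$. The first term becomes $P_1\psi-P_1\psi(0)$, which is $K$-Lipschitz. The Lipschitz constants of the other two terms do not increase. ∎

#### A.2.3. SHAP

Fix $x,x'$ and let $v(z)=f(x\odot z)-f(x'\odot z)$. Then $\mathbb E_tv^2\le t\operatorname{Lip}(f)^2\|x-x'\|^2$. For this game, the integrand in (1) equals $\mathbb E_t[v(z)(z_i-t)]/(t(1-t))$.

The functions $(z_i-t)/\sqrt{t(1-t)}$ are orthonormal. They are the degree-one characters of biased Fourier analysis (O'Donnell, 2014, Chapter 8). Bessel's inequality gives
$$\|\mathrm{SHAP}[f](x)-\mathrm{SHAP}[f](x')\|\le\int_0^1\sqrt{\frac{\mathbb E_tv^2}{t(1-t)}}\,dt\le2\operatorname{Lip}(f)\|x-x'\|. \tag{7}$$
Apply (7) to $f_\mu$, and then use $\operatorname{Lip}(f_\mu)\le\operatorname{Lip}(f)$ and (3). ∎

#### A.2.4. LIME

The normal equations give $\mathrm{LIME}[f]=\Sigma^{-1}V[f]$, where
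$$\Sigma=\tfrac14\mathbf 1\mathbf 1^\top+(\tfrac14+\lambda)I,\qquad V_i[f]=\mathbb E_{1/2}[z_if(\cdot\odot z)]=\frac12\prod_{j\ne i}\frac{I+N_j}{2}\,f. \tag{8}$$
The condition number of $\Sigma$ is at most $d+1$. Replacing LIME by $V$ therefore changes any ratio of Lipschitz constants by a factor of at most $d+1$.

The inverse of $(I+N_j)/2$ is $2I-N_j$, which multiplies Lipschitz constants by at most $3$. Hence
$$\operatorname{Lip}(V[f_\mu])\le\tfrac{\sqrt d}{2}\operatorname{Lip}(f)\le\sqrt d\,3^{d-1}\operatorname{Lip}(V[f]).$$
The price is at most $(d+1)\sqrt d\,3^{d-1}\le d^{3/2}3^d$. ∎

### A.3. Proof of Theorem 5.1

Put $\tau=1/(8B)$, and call an index $i$ *typical* if $\tau\le|\epsilon_i|\le4$. The density bound and Markov's inequality give
$$\mathbb P(i\text{ is typical})\ge\tfrac12. \tag{9}$$
Let $G=\tanh$, so that $G(0)=0$, $|G|\le1$ and $0<G'\le1$.

The model $f(y)=y_1$ shows that each of the four prices is at least $1$. An additive constant in a lower bound can therefore be removed by decreasing $c$. Theorem 5.1 then follows from Lemmas A.1, A.2 and A.3.

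#### A.3.1. Gradient×Input and Integrated Gradient

By the inequality in (2), one construction covers both methods.

**Lemma A.1.** *For every $B$-regular kernel there is a model with $\sup|f|\le C\sqrt d$, $\mathcal L_{\mathrm{GI}}(f)\le C$ and $\mathcal L_{\mathrm{IG}}(f_\mu)\ge c\log d-C$.*

*Proof.* **Construction.** Fix smooth functions $a,b_0,\chi:\mathbb R\to[0,1]$ such that:

- $a$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$;
- $b_0$ equals $1$ on $[1,2]$ and has compact support in $(1/2,4)$;
- $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

With $b=b_0^2$, we have $(a')^2+(b')^2\le Cb$.

Let $\mathcal S$ be the set of powers $\eta$ of $1/8$ with $d^{-1/6}\le\eta\le\tau/4$. Then $c\log d-C\le|\mathcal S|\le C\log d$. Put $\ell=d^{2/3}$, and write $n=\eta d$ for $\eta\in\mathcal S$. We have $n\ge\ell$. Also $n\ge5$, since $\mathcal S\neq\emptyset$ forces $d\ge32^6$. For signs $\xi\in\{\pm1\}^d$, define
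$$\alpha_\eta(y)=\frac1\ell\sum_i\xi_i\,a(y_i/\eta),\qquad \nu_\eta(y)=\frac1n\sum_ib(y_i/\eta),$$
$$g_\eta=\frac{\ell^2}{d}(1-\cos\alpha_\eta)\,\chi(\nu_\eta),\qquad f=\sum_{\eta\in\mathcal S}g_\eta .$$
Then $\sup|f|\le2d^{1/3}|\mathcal S|\le C\sqrt d$.

**Before smoothing.** Fix $\eta$ and drop it from $\alpha,\nu$. Where $\nu>2$, the function $g_\eta$ vanishes locally. Where $\nu\le2$, the inequalities $(a')^2+(b')^2\le Cb$ and $\ell\le n=\eta d$ give
$$|\partial_i\alpha|,\,|\partial_i\nu|\le\frac{Cd}{\ell^2},\qquad \|\nabla\alpha\|^2,\ \|\nabla\nu\|^2,\ \|\nabla^2\alpha\|,\ \|\nabla^2\nu\|\le\frac{Cd}{\eta\ell^2}.$$
Here we used that both Hessians are diagonal. The chain rule yields
$$|\partial_ig_\eta|\le C,\qquad \|\nabla^2g_\eta\|\le \frac C\eta,\qquad \Big\|\nabla^2g_\eta-\frac{\ell^2}{d}\chi(\nu)\nabla\alpha\nabla\alpha^\top\Big\|\le\frac{C|\alpha|}{\eta}. \tag{10}$$
The last bound holds because every term of the difference has a factor $\sin\alpha$ or $1-\cos\alpha$.

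At a point $y$, the gradient and Hessian of $g_\eta$ involve only the indices with $\eta/2<y_i<4\eta$. These index sets are disjoint for different $\eta$. Hence $|\partial_if|\le C$, and $J_f(y)$ is block diagonal with blocks of norm at most $C+4\eta\cdot C/\eta$. So $\mathcal L_{\mathrm{GI}}(f)\le C$ for every $\xi$.

**After smoothing.** Draw $\xi$ uniformly and $x$ uniformly from $[-10,10]^d$, independently of each other and of $\epsilon$. Test the Jacobian of $\mathrm{IG}[f_\mu]$ at $x$ against the unit vectors
$$u=\xi\odot\operatorname{sgn}(x)/\sqrt d,\qquad h=\xi/\sqrt d .$$
With $y=tx+\epsilon$, equation (4) and $|\partial_if|\le C$ give
$$\mathbb E_\xi\,\mathcal L_{\mathrm{IG}}(f_\mu)\ge\sum_{\eta\in\mathcal S}\int_0^1t\,\mathbb E\big[(x\odot u)^\top\nabla^2g_\eta(y)\,h\big]dt-C .$$

Replace each Hessian by the rank-one matrix in (10). We have $\|x\odot u\|\le10$, and $\mathbb E_\xi|\alpha_\eta(y)|\le\sqrt d/\ell=d^{-1/6}$ for every $y$. The total error is thus at most $C\sum_{\eta\in\mathcal S} d^{-1/6}/\eta\le C$. The signs cancel in the rank-one terms, leaving
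$$\mathbb E_\xi\,\mathcal L_{\mathrm{IG}}(f_\mu)\ge\sum_{\eta\in\mathcal S}\int_0^1t\,\mathbb E\,\Gamma_\eta\,dt-C, \tag{11}$$
where
$$\Gamma_\eta=\frac{\chi(\nu_\eta(y))}{n^2}\Big(\sum_i|x_i|\,a'(y_i/\eta)\Big)\Big(\sum_ja'(y_j/\eta)\Big)\ge0 .$$

Fix $t\in[1/2,1]$ and condition on $\epsilon$. The $y_i$ are independent and uniform on intervals of length $20t\in[10,20]$ centered at $\epsilon_i$. For a typical index $i$, three facts hold.

1. Its interval contains $[\eta,2\eta]$, so $\mathbb E[a'(y_i/\eta)\mid\epsilon]\ge\eta/20$.
2. If $a'(y_i/\eta)\ne0$, then $|x_i|\ge|y_i-\epsilon_i|\ge\tau-2\eta\ge\tau/2$.
3. The sum $\sum_{j\ne i}b(y_j/\eta)$ is independent of $y_i$ and has mean at most $0.4n$. Since $n\ge5$, it is at most $n-1$ with probability at least $1/2$. In that case $\nu_\eta(y)\le1$.

Let $Y=\mathbf 1\{\nu_\eta(y)\le1\}\sum_{i\text{ typical}}a'(y_i/\eta)$. Facts 1 and 3, together with (9), give $\mathbb EY\ge n/80$. Fact 2 gives $\Gamma_\eta\ge\tau Y^2/(2n^2)$. Hence $\mathbb E\Gamma_\eta\ge\tau/12800$ for all $t\in[1/2,1]$.

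The right side of (11) is therefore at least $c|\mathcal S|-C$. Some choice of $\xi$ achieves at least this average. ∎

#### A.3.2. SHAP

**Lemma A.2.** *For every $B$-regular kernel there is a model with $\sup|f|\le C\sqrt d$, $\mathcal L_{\mathrm{SHAP}}(f)\le C$ and $\mathcal L_{\mathrm{SHAP}}(f_\mu)\ge c\sqrt d-C$.*

*Proof.* **Construction.** Choose $T\ge15$ such that the event $\Omega=\{\|\epsilon\|_\infty\le T/3\}$ has probability at least $1-1/(8d)$. Fix smooth functions $b,S:\mathbb R\to[0,1]$ such that:

- $b$ depends only on $\tau$, vanishes at $0$ and outside $[-5,5]$, and equals $1$ when $\tau\le|t|\le4$;
- $S$ equals $0$ on $(-\infty,T/3]$ and $1$ on $[2T/3,\infty)$, with $|S'|\le1$.

Let $m=\lfloor(d-1)/2\rfloor$, and define
$$\beta(p,q)=b(p)S(q)-b(p-T)(1-S(q)),\qquad \theta(y)=\frac1{\sqrt m}\sum_{k=1}^m\beta(y_{2k},y_{2k+1}),$$
$$F(y)=G(y_1)\sin\theta(y),\qquad f=\sum_iD_iF .$$

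**Before smoothing.** Put $\delta_i=D_i\theta$. Since $|\beta|\le1$ and $\|\nabla\beta\|\le C$,
$$\|\nabla\theta\|\le C,\qquad |\delta_i|+\|\nabla\delta_i\|\le C/\sqrt d .$$
By (5), $\mathrm{SHAP}_1[f]=F$, whose gradient has norm at most $C$. For $i\ge2$,
$$\mathrm{SHAP}_i[f]=G(y_1)\big(\sin\theta-\sin(\theta-\delta_i)\big).$$
The bracket is at most $|\delta_i|$ in absolute value. Its gradient is
$$(\cos\theta-\cos(\theta-\delta_i))\nabla\theta+\cos(\theta-\delta_i)\nabla\delta_i,$$
which has norm at most $C/\sqrt d$. The Jacobian of $\mathrm{SHAP}[f]$ therefore has Frobenius norm at most $C$.

**After smoothing.** We have $f=G(y_1)g(y)$, where $g$ does not depend on $y_1$ and $|g|\le C\sqrt d$. Since $\beta(0,q)=0$ and $\beta(p,0)=-b(p-T)$,
$$\sum_i\delta_i=2\theta+\frac1{\sqrt m}\sum_kb(y_{2k}-T).$$
Taylor's formula and $\sum_i\delta_i^2\le C$ now give
$$g(y)\ge\frac{\cos\theta}{\sqrt m}\sum_kb(y_{2k}-T)-2|\theta|-C. \tag{12}$$

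Take $x=(0,T,\dots,T)$. Differentiating (1) gives
$$\partial_1\mathrm{SHAP}_1[f_\mu](x)=\mathbb E_\epsilon\Big[G'(\epsilon_1)\int_0^1\mathbb E_t\,g(x\odot z+\epsilon)\,dt\Big]. \tag{13}$$
Fix $\epsilon\in\Omega$ and let $y=x\odot z+\epsilon$. For $i\ge2$,
$$S(y_i)=z_i,\qquad b(y_i)=(1-z_i)\,b(\epsilon_i),\qquad b(y_i-T)=z_i\,b(\epsilon_i).$$
Consequently,
$$\theta(y)=\frac1{\sqrt m}\sum_kb(\epsilon_{2k})(z_{2k+1}-z_{2k}).$$
Under $\mathbb E_t$, the terms of this sum are independent, centered and bounded by $1$. Conditioning on $z_{2k}$ affects only one of them. Hence $\mathbb E_t\theta^2\le1$ and $\mathbb E_t[\theta^2\mid z_{2k}=1]\le1$. Since $\cos\theta\ge1-\theta^2/2$, we obtain $\mathbb E_t[z_{2k}\cos\theta]\ge t/2$. By (12),
$$\mathbb E_t\,g(y)\ge\frac{t}{2\sqrt m}\sum_kb(\epsilon_{2k})-C .$$

For each $k$, the three events $\Omega$, $\{|\epsilon_1|\le8\}$ and $\{2k\text{ is typical}\}$ hold together with probability at least $1/4$. So $\Omega$ contributes at least $G'(8)\sqrt m/16-C$ to (13). Its complement contributes at least $-C\sqrt d/(8d)$. ∎

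#### A.3.3. LIME

**Lemma A.3.** *Let $\mu$ be $B$-regular with $s=1$, and let $0<\eta\le G'(4)/(16Bd)$. There is a bounded nonconstant model with $\operatorname{Lip}(f)\ge\sup|f|/\eta$ and*
$$\mathcal L_{\mathrm{LIME}}(f_\mu)\ge c\,\eta\,d^{-2}3^d\,\mathcal L_{\mathrm{LIME}}(f).$$

*Proof.* Fix a smooth $a:\mathbb R\to[-1,3]$ with $a(0)=-1$ and $a=3$ outside $(-1,1)$. Let
$$f(y)=G(y_1)\prod_{j\ge2}a(y_j/\eta).$$
Then $\sup|f|=3^{d-1}$ and $\operatorname{Lip}(f)\ge4\cdot3^{d-2}/\eta$.

The averaging operators in (8) replace $G$ by $G/2$ and $a$ by $(a-1)/2$, which takes values in $[-1,1]$. So $V_i[f]$ is a product of univariate factors, all bounded by $1$ except at most one that is bounded by $3$. Each of its partial derivatives is at most $C/\eta$ in absolute value. Thus $\operatorname{Lip}(V[f])\le Cd/\eta$.

On the other hand, $V_1[f_\mu](te_1)=f_\mu(te_1)/2$. The probability that some $|\epsilon_j|$ is less than $\eta$ is at most $2B\eta d$. By (9), $\mathbb EG'(\epsilon_1)\ge G'(4)/2$. Hence
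$$2\operatorname{Lip}(V[f_\mu])\ge\partial_1f_\mu(0)\ge3^{d-1}\Big(\frac{G'(4)}2-4B\eta d\Big)\ge3^{d-1}\,\frac{G'(4)}4 .$$
Passing from $V$ to LIME loses a factor of at most $d+1$. ∎

**Remark A.4 (Exponential weights).** Weight the LIME objective by $\pi_x(z)=\exp(-\|x-x\odot z\|^2/\kappa^2)$, and fix $\kappa,\lambda>0$ and $s=1$. The price is then at least $2^dd^{-O(1)}$.

To see this, replace $a$ by $(a+1)/4$ above and take $\eta=G'(4)/(16Bd)$. Now $f$ vanishes whenever a coordinate is $0$, so its explanation is
$$2^{-d}f(x)\,\Sigma_x^{-1}\mathbf 1,\qquad \Sigma_x=\mathbb E_{1/2}[\pi_x(z)zz^\top]+\lambda I .$$
Since $\|\Sigma_x^{-1}\|\le1/\lambda$ and $x\mapsto\Sigma_x$ is $(d/\kappa)$-Lipschitz, this explanation has Lipschitz constant at most $2^{-d}d^{O(1)}$.

At $x=0$ the weights equal $1$ and have zero gradient. The Jacobian of the explanation of $f_\mu$ at $0$ is therefore the same as with uniform weights. The calculation above gives $\partial_1f_\mu(0)\ge G'(4)/4$, so this Jacobian has norm at least $G'(4)/(8\|\Sigma\|)$.

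### A.4. Proof of Theorem 5.2

**Part 1.** Let $q(t)=t^2/(1+t^2)$ and $r(t)=tq'(t)=2t^2/(1+t^2)^2\ge0$. Define
$$\theta(y)=\frac1{\sqrt d}\sum_{i\ge2}\big(q(y_i)-\mathbb Eq(\epsilon_i)\big),\qquad F=G(y_1)\sin\theta,$$
$$f=\mathcal EF=y_1G'(y_1)\sin\theta+\frac{G(y_1)\cos\theta}{\sqrt d}\sum_{i\ge2}r(y_i).$$
This is a model with $\sup|f|\le C\sqrt d$. By (2), $\mathrm{IG}[f]=\mathrm{GI}[F]$, and its coordinates are the $d$ summands of the last expression. Since $\|\nabla\theta\|\le1$, the first summand has gradient norm at most $C$, and each of the others at most $C/\sqrt d$. Hence $\mathcal L_{\mathrm{IG}}(f)\le C$.

Independence gives $\mathbb E[\theta(\epsilon)^2\mid\epsilon_i]\le1$, so $\mathbb E[\cos\theta(\epsilon)\mid\epsilon_i]\ge1/2$. By (9), both $\mathbb Er(\epsilon_i)$ and $\mathbb EG'(\epsilon_1)$ are at least $c$. Since $\mathrm{IG}_1[f_\mu](te_1)=f_\mu(te_1)-f_\mu(0)$,
$$\mathcal L_{\mathrm{IG}}(f_\mu)\ge\partial_1f_\mu(0)\ge\frac{\mathbb EG'(\epsilon_1)}{2\sqrt d}\sum_{i\ge2}\mathbb Er(\epsilon_i)-C\ge c\sqrt d-C .$$
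As before, $A_{\mathrm{IG}}(\mu)\ge1$ removes the additive constant. Together with Theorem 5.1, this also proves all the lower bounds in Theorem 4.1.

**Part 2.** Write $\rho=\rho_1$, so that $f_\rho=\int_1^eP_\sigma f\,d\sigma/\sigma$. Let $A_*\le C\log d$ be the Gaussian price for GI, which does not depend on $\sigma$. The triangle inequality gives $A_{\mathrm{GI}}(\rho)\le A_*$.

For IG, put $F=\mathcal Hf$. Then $f=f(0)+\mathcal EF$ and $\mathcal L_{\mathrm{GI}}(F)=\mathcal L_{\mathrm{IG}}(f)$. Splitting $x+\sigma Z$ into its two terms gives
$$P_\sigma\mathcal EF(x)=\mathbb E\big[(x+\sigma Z)\cdot\nabla F(x+\sigma Z)\big]=\mathcal EP_\sigma F(x)+\sigma\,\partial_\sigma P_\sigma F(x).$$
Integrating against $d\sigma/\sigma$ over $[1,e]$, we obtain
$$f_\rho=f(0)+\mathcal EF_\rho+P_eF-P_1F .$$
By (2),
$$\mathrm{IG}[f_\rho]=\mathrm{GI}[F_\rho]+\mathrm{IG}[P_eF]-\mathrm{IG}[P_1F].$$
Since $\mathcal L_{\mathrm{IG}}\le\mathcal L_{\mathrm{GI}}$, each of the three terms has Lipschitz constant at most $A_*\mathcal L_{\mathrm{GI}}(F)$. Hence $A_{\mathrm{IG}}(\rho)\le3A_*$. ∎

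### A.5. Proof of Proposition 4.2

By dilation, take $\sigma=1$. For LIME, apply Lemma A.3 with $\eta=G'(4)/(16\Lambda d)$.

For the other three methods and large $d$, Lemma A.1, Lemma A.2 and Part 1 of Section A.4 provide a model $f_0$ with
$$\sup|f_0|\le C\sqrt d,\qquad \mathcal L_\phi(f_0)\le C,\qquad \mathcal L_\phi(P_1f_0)\ge c\,a_\phi(d).$$
By (3), $\operatorname{Lip}(f_0)\le C\sqrt d$. We add a steep term that smoothing removes. Fix a smooth, compactly supported $\zeta$ with $\zeta'(0)=1$. For $\omega\ge1$, let
$$g(y)=\sum_i\omega^{-1}\zeta(\omega y_i),\qquad f=f_0+C_1\Lambda g .$$

For an additive model $\sum_ik(y_i)$, each of the three explanations has Lipschitz constant at most $\sup_t(|k'(t)|+|tk''(t)|)$. Thus $\mathcal L_\phi(g)\le C$, uniformly in $\omega$.

The model $P_1g$ is additive with $k(t)=\int\omega^{-1}\zeta(\omega r)\varphi(t-r)\,dr$. Differentiating under the integral gives $\mathcal L_\phi(P_1g)=O(\omega^{-2})$. Moreover, $\|\nabla g(0)\|=\sqrt d$, and $\sup|g|\to0$ as $\omega\to\infty$.

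Choose the absolute constant $C_1$ large, and then choose $\omega$ large. We obtain
$$\operatorname{Lip}(f)\ge(C_1\Lambda-C)\sqrt d\ge\Lambda\sup|f|,$$
$$\mathcal L_\phi(f)\le C\Lambda,\qquad \mathcal L_\phi(P_1f)\ge\tfrac c2\,a_\phi(d).$$
This proves the first statement.

For the converse, let $\sigma>2\sqrt d\,R/L$. Then (7) and (3) give
$$\mathcal L_{\mathrm{SHAP}}(P_\sigma f)\le\frac{2R}{\sigma}<\frac{L}{\sqrt d}\le\mathcal L_{\mathrm{SHAP}}(f). \qquad ∎$$
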